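# Obstructions to hockey stick $f$-divergences of three or more states

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hockey stick construction extends all classical $f$-divergences to pairs of quantum states in a way that is monotone under channels and additive in $f$. For the measured hockey stick family and faithful states, the result is the $f$-divergence of a single classical pair. We show that both facts are limited to two states. For $k\ge 3$ positive definite matrices, a classical $k$-tuple whose $f$-divergences all lie between the measured and the maximal ones exists if and only if the matrices commute. This remains true if signed measures are allowed. If all condition numbers are below $2$, the same conclusion follows from additivity in $f$ alone. We also give lower bounds for approximate versions: every extension that is additive in $f$ loses a factor of at least $3\sqrt3/4$ on a qubit triple, and for almost every triple of matrices of size at least two, no classical triple works up to any constant factor. Finally, we show that finite dimensionality is needed, by constructing three non-commuting, mutually dominated, faithful density operators on $\ell^2$ that do have a classical representation.

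## I. INTRODUCTION

Classical $f$-divergences are defined for any finite number of distributions. Every convex and positively homogeneous function of $k$ variables gives a divergence of $k$ distributions [7], and together these divergences decide whether one $k$-tuple can be processed into another [3]. The dependence on $f$ is linear, so identities between convex functions become identities between divergences. In the quantum case there are always a smallest and a largest monotone extension, the measured and the maximal $f$-divergence [12, 13], but both are defined by an optimization that depends on $f$, and linearity is lost.

For two states, linearity can be restored. Starting from Frenkel's formula [5], Hirche and Tomamichel [10] defined quantum $f$-divergences as integrals of hockey stick divergences. Hiai, Mosonyi and Tomamichel [9] carried this out for general monotone families $q$ of quantum hockey stick divergences. The resulting quantities are additive in $f$ and satisfy
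$$D_f^{\rm meas}\le D_f^{\rm meas,hs}\le D_f^{q,\rm hs}\le D_f^{\rm max,hs}\le D_f^{\max}\tag{1}$$
for every convex $f$. Moreover, by [11, Proposition 6.1] and [9, Theorem V.11], the Neyman–Pearson error probabilities of faithful states $\varrho,\sigma$ define a classical pair $(dF,dG)$ such that
$$D_f^{\rm meas,hs}(\varrho\|\sigma)=D_f(dF\|dG)\qquad\text{for all convex }f.\tag{2}$$
Thus one classical pair lies above all measurements and below all reverse tests of $(\varrho,\sigma)$. Further work on von Neumann algebras [4] and on the upper end of (1) [6, 14] also deals with divergences of two states.

In this paper we ask how far (1) and (2) extend in the number of states. Our main result, Theorem IV.1, is that for $k\ge3$ positive definite matrices an intermediate classical tuple exists only if the matrices commute. It applies even to triples of the form $(\varrho,\sigma,\sigma)$. For matrices with condition numbers below $2$, we reach the same conclusion assuming only additivity in $f$ (Theorem IV.2). Lower bounds for approximate extensions are given in Sections III C and V. In Section VI we show by examples that neither positive definiteness nor finite dimensionality can be dropped from Theorem IV.1.

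Several earlier ideas are related to ours. Matsumoto [12, Section 8] found that the measured and the maximal total variation can agree on non-commuting pairs; see also [9, Section VII C]. Our reverse tests are modifications of his. The Blackwell order is not a lattice for three or more distributions [2]; this concerns least upper bounds, and leaves open whether an intermediate tuple exists. Heinävaara [8] proved that two-dimensional subspaces of the Schatten classes embed isometrically into $L^p$, which is known to fail in general in dimension three, and Corollary V.1 is a local form of this failure for the trace norm. The trine configurations in Propositions III.5 and V.2 are familiar from Spekkens' proof of preparation contextuality [15]. Unlike a noncontextual model, an intermediate tuple is not required to reproduce the joint statistics of preparations and measurements.

## II. PRELIMINARIES

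Hilbert spaces are finite-dimensional, except in Section VI B. We write $\mathcal B(\mathcal H)_{\ge0}$ and $\mathcal B(\mathcal H)_{>0}$ for the positive semi-definite (PSD) and the positive definite operators, and $A<B$ means that $B-A$ is positive definite. The *condition number* of $A>0$ is the ratio of its largest and smallest eigenvalues. The Pauli matrices are denoted by $S_x,S_y,S_z$.

For a self-adjoint $X$, let $X_\pm$ be its positive and negative parts, and $\{X>0\}$ the support projection of $X_+$. For every projection $E$,
$$\operatorname{Tr}EX\le\operatorname{Tr}X_+,\qquad\text{and equality implies }EX=X_+=XE.\tag{3}$$
Indeed, the difference of the two sides is $\operatorname{Tr}(I-E)X_++\operatorname{Tr}EX_-$.

Let $\mathbb R_+^k:=[0,+\infty)^k$, with standard basis vectors $e_1,\dots,e_k$, and let $\Delta_k\subset\mathbb R_+^k$ be the probability simplex. For a tuple of operators $\vec\varrho=(\varrho_1,\dots,\varrho_k)$ and a real linear form $\ell(x)=\sum_ic_ix_i$, we put $\ell(\vec\varrho):=\sum_ic_i\varrho_i$. For $y\in\mathbb R^k$ and an operator $\omega$, we put $y\otimes\omega:=(y_1\omega,\dots,y_k\omega)$.

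## III. MULTIVARIATE $f$-DIVERGENCES

### A. Classical, measured and maximal $f$-divergences

Let $\mathcal F_k$ be the set of functions on $\mathbb R_+^k$ that are maxima of finitely many linear forms. It is closed under addition. Working with these functions, instead of all convex and positively homogeneous ones, only makes the negative results stronger. For $k=2$, they are the perspectives of the piecewise linear convex functions.

For finite positive measures $\vec P=(P_1,\dots,P_k)$ with sum $m$, the *classical $f$-divergence* is
$$D_f(\vec P):=\int f\Big(\frac{dP_1}{dm},\dots,\frac{dP_k}{dm}\Big)\,dm=\int_{\Delta_k}f\,d\mu .$$
Here $\mu$, the *standard measure* of $\vec P$, is the image of $m$ under the vector of densities. Every finite positive measure $\mu$ on $\Delta_k$ arises in this way, from $dP_i=x_i\,d\mu$.

A *reverse test* for $\vec\varrho\in\mathcal B(\mathcal H)_{\ge0}^k$ is a finite decomposition
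$$\vec\varrho=\sum_jy^{(j)}\otimes\omega_j,\qquad y^{(j)}\in\mathbb R_+^k,\quad\omega_j\ge0 .$$
It prepares $\vec\varrho$ from the classical tuple $P_i(j)=y^{(j)}_i\operatorname{Tr}\omega_j$. We call the $y^{(j)}$ its *points*. The *measured* and the *maximal $f$-divergences* are
$$D_f^{\rm meas}(\vec\varrho):=\sup_M\sum_jf\big((\operatorname{Tr}M_j\varrho_i)_{i=1}^k\big),\qquad D_f^{\max}(\vec\varrho):=\inf\sum_jf(y^{(j)})\operatorname{Tr}\omega_j,$$
where the supremum is over finite POVMs and the infimum is over reverse tests.

Sublinearity of $f$ gives $D_f^{\rm meas}\le D_f^{\max}$. For commuting operators, both are equal to the classical $f$-divergence of the joint eigenvalues. Any quantum extension of $D_f$ that is monotone under channels lies between the two. Measuring the projection $\{\ell(\vec\varrho)>0\}$ shows that
$$D^{\rm meas}_{\ell_+}(\vec\varrho)\ge\operatorname{Tr}\ell(\vec\varrho)_+\qquad\text{for every linear form }\ell.\tag{4}$$

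### B. Admissible functionals

**Definition III.1.** A map $\Lambda:\mathcal F_k\to\mathbb R$ is *admissible* for $\vec\varrho$ if
$$\Lambda(f+g)=\Lambda(f)+\Lambda(g)\qquad\text{and}\qquad D_f^{\rm meas}(\vec\varrho)\le\Lambda(f)\le D_f^{\max}(\vec\varrho)$$
for all $f,g\in\mathcal F_k$. A finite signed Borel measure $\mu$ on $\Delta_k$ *represents* $\vec\varrho$ if $f\mapsto\int f\,d\mu$ is admissible for $\vec\varrho$. A classical tuple represents $\vec\varrho$ if its standard measure does.

**Example III.2.** By (1), each map $f\mapsto D_f^{q,\rm hs}(\varrho\|\sigma)$ gives an admissible functional for the pair $(\varrho,\sigma)$. By (2), every positive definite pair is represented by a classical pair.

**Lemma III.3.** *Assume that $\vec\varrho$ has an admissible functional (resp. a representing signed measure). Then so does*

1. *every subtuple of $\vec\varrho$;*
2. *the restriction of $\vec\varrho$ to $\psi^\perp$, if $\psi$ is a common unit eigenvector of the $\varrho_i$.*

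**Proof.** 1. Restrict $\Lambda$ to the functions of the retained coordinates. Their measured divergences are unchanged. A reverse test of the subtuple extends to one of $\vec\varrho$ with the same value, by adding the terms $e_i\otimes\varrho_i$ for the omitted indices. Hence the restriction is admissible. If $\Lambda$ is given by $\mu$, multiply $\mu$ by the sum of the retained coordinates and push it forward to the smaller simplex.

2\. Let $\varrho_i\psi=y_i\psi$. POVMs on $\psi^\perp$ extend by $|\psi\rangle\langle\psi|$, and reverse tests extend by $y\otimes|\psi\rangle\langle\psi|$. Hence $f\mapsto\Lambda(f)-f(y)$ is admissible for the restriction. For a measure, this amounts to subtracting a point mass. $\square$

### C. A linear relation between hockey sticks

For $k=2$, a convex function has an essentially unique decomposition into hockey sticks, so values can be assigned to them independently. For $k\ge3$ there is an additional relation. Checking the possible signs shows that for real $u,v$,
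$$\max\{0,u,u+v\}+\max\{0,v,u+v\}=u_++v_++(u+v)_+ .\tag{5}$$
This is the well-known fact that a centrally symmetric hexagon is a Minkowski sum of two triangles and also of three segments. In symmetric form, with $\bar x:=(x_1+x_2+x_3)/3$, it reads
$$f_{\rm up}+f_{\rm down}=\frac12\sum_{i<j}|x_i-x_j|,\qquad f_{\rm up}:=\max_ix_i-\bar x,\quad f_{\rm down}:=\bar x-\min_ix_i .\tag{6}$$

**Example III.4.** Let $n_1,n_2,n_3$ be unit vectors in $\mathbb R^2$ with sum zero, let $S:=(S_x,S_z)$, and
$$\varrho_i:=\tfrac12I+\tfrac14\,n_i\cdot S,\qquad i=1,2,3.$$
Then $\|\varrho_i-\varrho_j\|_1=\sqrt3/2$ for $i\ne j$. With $\mathbf 1:=(1,1,1)$, we have the two reverse tests
$$\vec\varrho=\sum_i(\mathbf 1-e_i)\otimes\big(\tfrac34I-\varrho_i\big)=\mathbf 1\otimes\tfrac14I+\sum_ie_i\otimes\big(\varrho_i-\tfrac14I\big).$$
The first gives $D^{\max}_{f_{\rm up}}(\vec\varrho)\le1/2$, and the second gives $D^{\max}_{f_{\rm down}}(\vec\varrho)\le1/2$.

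**Proposition III.5.** *Let $\vec\varrho$ be as in Example III.4. If $\Lambda$ is additive on $\mathcal F_3$, $C>0$, and $D_f^{\rm meas}(\vec\varrho)\le\Lambda(f)\le C\,D_f^{\max}(\vec\varrho)$ for all non-negative $f\in\mathcal F_3$, then $C\ge3\sqrt3/4$. In particular, for $k\ge3$ there is no family of monotone quantum extensions of the $D_f$, $f\in\mathcal F_k$, that is additive in $f$.*

**Proof.** The measured divergence for $|x_i-x_j|$ is $\|\varrho_i-\varrho_j\|_1$. Hence (6) gives
$$\frac{3\sqrt3}{4}\le\Lambda(f_{\rm up})+\Lambda(f_{\rm down})\le C.$$
A monotone family that is additive in $f$ would give an admissible functional for every $k$-tuple. By Lemma III.3, it would then give one for $\vec\varrho$, that is, $C=1$. $\square$

**Remark III.6.** No other triple gives a larger factor in (6). Indeed, reverse tests for $f_{\rm up}$ and $f_{\rm down}$ yield operators $X\le\varrho_i\le Y$ such that the sum of their two values is $\operatorname{Tr}R$, where $R:=Y-X$. Write $2\varrho_i=X+Y+R^{1/2}C_iR^{1/2}$ with $-I\le C_i\le I$. Then
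$$\|\varrho_i-\varrho_j\|_1^2\le\tfrac14\operatorname{Tr}R\,\operatorname{Tr}R(C_i-C_j)^2,\qquad\sum_{i<j}(C_i-C_j)^2\le3\sum_iC_i^2\le9I.$$
By the Cauchy–Schwarz inequality, $\frac12\sum_{i<j}\|\varrho_i-\varrho_j\|_1\le\frac{3\sqrt3}4\operatorname{Tr}R$.

## IV. CLASSICAL REPRESENTATIONS AND COMMUTATIVITY: FINITE DIMENSION

Proposition III.5 rules out a construction for all triples, but it would still allow one for a large class of them. The aim of this section is to prove the following two theorems.

**Theorem IV.1.** *Let $k\ge3$, $\dim\mathcal H<+\infty$, and $\vec\varrho\in\mathcal B(\mathcal H)_{>0}^k$. The following are equivalent:*

1. *$\vec\varrho$ is represented by a classical $k$-tuple;*
2. *$\vec\varrho$ is represented by a finite signed measure;*
3. *$\varrho_1,\dots,\varrho_k$ commute.*

**Theorem IV.2.** *Let $k\ge3$, $\dim\mathcal H<+\infty$, and $\vec\varrho\in\mathcal B(\mathcal H)_{>0}^k$. Assume that every $\varrho_i$ has condition number less than $2$. Then $\vec\varrho$ has an admissible functional if and only if $\varrho_1,\dots,\varrho_k$ commute.*

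In Sections IV A and IV B we fix a positive definite triple $\vec\varrho$. For $a,b>0$ we put
$$w(x):=ax_1+bx_2-x_3,\qquad W:=W_{a,b}:=w(\vec\varrho),\qquad g_1:=e_1+ae_3,\qquad g_2:=e_2+be_3.$$
Then $w(g_1)=w(g_2)=0$, and $\vec\varrho=g_1\otimes\varrho_1+g_2\otimes\varrho_2+e_3\otimes(-W)$. Consequently,
$$W\le0\quad\Longrightarrow\quad D^{\max}_{w_+}(\vec\varrho)=0.\tag{7}$$
Let
$$\Gamma:=\{(a,b)\in(0,+\infty)^2:\ W_{a,b}\le0,\ \ker W_{a,b}\ne\{0\}\}.$$
Every ray from the origin in the open quadrant meets $\Gamma$ exactly once, so $\Gamma$ is uncountable. For $(a,b)\in\Gamma$, let $N_{a,b}$ be the projection onto $\ker W_{a,b}$.

### A. Neyman–Pearson tests of a triple with an admissible functional

We will apply (5) to two linear forms close to $w$. Each function on the left-hand side then differs from $2w_+$ only on a thin wedge. We look for optimal reverse tests for $w_+$ whose points avoid these wedges.

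Given $a,b>0$, let $E:=\{W>0\}$. We call a pair $(A_1,A_2)$ of PSD operators a *core* if
$$B_1:=\varrho_1-W_+/a-A_1\qquad\text{and}\qquad B_2:=\varrho_2-A_2$$
are PSD and commute with $E$.

**Lemma IV.3.** *Assume that $\vec\varrho$ has an admissible functional, and let $a,b,\lambda>0$ with $W$ invertible. If there is a core with $\lambda A_1\le A_2$ and also a core with $\lambda A_1\ge A_2$, then $E$ commutes with $\lambda\varrho_1-\varrho_2$.*

**Proof.** For any core, put $B:=B_1+B_2$ and $E^\perp:=I-E$. For every $\eta>0$,
$$\begin{aligned}\vec\varrho={}&e_1\otimes(W_+/a-\eta EB)+\sum_{i=1}^2(g_i+\eta e_1)\otimes EB_i\\&+e_3\otimes(W_--\eta E^\perp B)+\sum_{i=1}^2(g_i+\eta e_3)\otimes E^\perp B_i\\&+g_1\otimes A_1+g_2\otimes A_2 .\end{aligned}\tag{8}$$
Indeed, the terms containing $\eta$ cancel, and the rest is
$$e_1\otimes W_+/a+e_3\otimes W_-+g_1\otimes(\varrho_1-W_+/a)+g_2\otimes\varrho_2=\vec\varrho.$$
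Since $W$ is invertible, all operators in (8) are PSD for small $\eta$, so (8) is a reverse test. The form $w$ is strictly positive at the points in the first line, strictly negative at those in the second, and zero at those in the third. The value of (8) for the function $w_+$ is
$$\operatorname{Tr}(W_+-a\eta EB)+a\eta\operatorname{Tr}EB=\operatorname{Tr}W_+.$$

Let $z(x):=\lambda x_1-x_2$. For the first core, rewrite the third line of (8) as
$$(g_1+\lambda g_2)\otimes A_1+g_2\otimes(A_2-\lambda A_1).$$
Both points satisfy $w=0$ and $z\le0$. For the second core, rewrite it as
$$(g_1+\lambda g_2)\otimes A_2/\lambda+g_1\otimes(A_1-A_2/\lambda).$$
Both points satisfy $w=0$ and $z\ge0$.

Choose $\varepsilon>0$ such that $\varepsilon|z|\le|w|$ at the finitely many other points of these two reverse tests, and put $u:=w+\varepsilon z$, $v:=w-\varepsilon z$. Then $\max\{0,u,u+v\}=2w_+$ at every point of the first reverse test, and $\max\{0,v,u+v\}=2w_+$ at every point of the second. Hence an admissible functional is at most $4\operatorname{Tr}W_+$ on the left-hand side of (5).

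Put $U:=u(\vec\varrho)$ and $V:=v(\vec\varrho)$. By (4), the functional is at least $\operatorname{Tr}U_++\operatorname{Tr}V_++2\operatorname{Tr}W_+$ on the right-hand side of (5). Therefore
$$\operatorname{Tr}U_++\operatorname{Tr}V_+\le2\operatorname{Tr}W_+=\operatorname{Tr}EU+\operatorname{Tr}EV .$$
By (3), $E$ commutes with $U$ and $V$, and hence with $U-V=2\varepsilon(\lambda\varrho_1-\varrho_2)$. $\square$

**Lemma IV.4.** *Assume that $\vec\varrho$ has an admissible functional. Let $(a_0,b_0)\in\Gamma$ and $N:=N_{a_0,b_0}$. Suppose that there are $\lambda>0$ and positive definite $A_1,A_2,A_1',A_2'$ such that*

1. *$\varrho_i-A_i$ and $\varrho_i-A_i'$ are PSD and commute with $N$, for $i=1,2$;*
2. *$\lambda A_1<A_2$ and $\lambda A_1'>A_2'$.*

*Then $N$ commutes with $\varrho_1,\varrho_2,\varrho_3$.*

**Proof.** For $\delta\ge0$, let $(a,b):=(1+\delta)(a_0,b_0)$, $W_\delta:=W_{a,b}$, and $E_\delta:=\{W_\delta>0\}$. For $\delta>0$, the difference $W_\delta-W_0=\delta(a_0\varrho_1+b_0\varrho_2)$ is positive definite. Thus, for small $\delta>0$, the zero eigenvalues of $W_0$ become strictly positive and the others remain strictly negative. It follows that $W_\delta$ is invertible, and that $E_\delta\to N$ and $(W_\delta)_+\to0$ as $\delta\searrow0$.

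With the pinching $\mathcal E_\delta(X):=E_\delta XE_\delta+E_\delta^\perp XE_\delta^\perp$, define
$$A_1^\delta:=\varrho_1-(W_\delta)_+/a-\mathcal E_\delta(\varrho_1-A_1),\qquad A_2^\delta:=\varrho_2-\mathcal E_\delta(\varrho_2-A_2).$$
By the first assumption, $A_i^\delta\to A_i$, so $(A_1^\delta,A_2^\delta)$ is a core for small $\delta$. In the same way we obtain cores converging to $(A_1',A_2')$.

Fix $\lambda'\ne\lambda$ so close to $\lambda$ that the second assumption holds for $\lambda'$ as well. For small $\delta$, Lemma IV.3 applies with both $\lambda$ and $\lambda'$. Hence $E_\delta$ commutes with $\varrho_1$ and $\varrho_2$. It commutes with $W_\delta$, and therefore also with $\varrho_3$. Letting $\delta\searrow0$ proves the assertion. $\square$

### B. Atoms of a representing measure

The next lemma provides a point of $\Gamma$ at which the assumptions of Lemma IV.4 can be verified.

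**Lemma IV.5.** *Let $\mu$ be a finite signed measure on $\Delta_3$, and let $c>0$. Assume that for all $a,b>0$,*
$$\int w_+\,d\mu\ge c\operatorname{Tr}W_+,\qquad\text{and}\qquad\int w_+\,d\mu=0\ \text{ if }W\le0 .$$
*Then there are $(a_0,b_0)\in\Gamma$ and $\lambda>0$ such that $N:=N_{a_0,b_0}$ satisfies*
$$\varrho_2N=\lambda\varrho_1N,\qquad\varrho_3N=(a_0+b_0\lambda)\varrho_1N.\tag{9}$$

**Proof.** Let $(a,b)\in\Gamma$, let $\psi$ be a unit vector in $\ker W_{a,b}$, and put
$$\phi(t):=\int\big(t(ax_1+bx_2)-x_3\big)_+\,d\mu(x).$$
By assumption, $\phi(t)=0$ for $0<t\le1$, while $\phi(t)\ge c(t-1)\langle\psi,\varrho_3\psi\rangle$ for $t>1$. By dominated convergence, the one-sided derivatives of $\phi$ exist, and
$$0<\partial^+\phi(1)-\partial^-\phi(1)=\int_{L_{a,b}}(ax_1+bx_2)\,d\mu(x),$$
where $L_{a,b}:=\{x\in\Delta_3:\ ax_1+bx_2=x_3\}$. Thus $|\mu|(L_{a,b})>0$ for every $(a,b)\in\Gamma$.

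Two of these segments meet in at most one point, so the non-atomic part of $|\mu|$ gives positive mass to at most countably many of them. All the others contain an atom of $|\mu|$. There are only countably many atoms and $\Gamma$ is uncountable, so some atom $y$ lies on at least three of the segments. Clearly $(y_1,y_2)\ne(0,0)$. Hence three points of $\Gamma$ lie on the line $\{(a,b):\ ay_1+by_2=y_3\}$.

Let $(a_0,b_0)$ be the middle one, and let $(a',b')$ and $(a'',b'')$ be the other two. Then $W_{a_0,b_0}$ is a proper convex combination of $W_{a',b'}\le0$ and $W_{a'',b''}\le0$, which implies $W_{a',b'}N=0$. Subtracting $W_{a_0,b_0}N=0$ gives
$$\big((a'-a_0)\varrho_1+(b'-b_0)\varrho_2\big)N=0 .$$
The two coefficients are not both zero. Since $\varrho_1,\varrho_2>0$ and $N\neq0$, they are both non-zero and have opposite signs. This proves the first equality in (9), and the second follows from $W_{a_0,b_0}N=0$. $\square$

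### C. Proofs of the theorems

**Proof of Theorem IV.1.** A commuting tuple is represented by its joint eigenvalues, so $3\Rightarrow1\Rightarrow2$. We prove $2\Rightarrow3$. Any two of the operators belong to a subtriple, so by Lemma III.3 we may assume $k=3$. By the same lemma and induction on the dimension, it suffices to find one common eigenvector.

By (4) and (7), a representing measure satisfies the assumptions of Lemma IV.5. Let $N$ and $\lambda$ be as in (9), and put
$$T:=\lambda\varrho_2^{-1/2}\varrho_1\varrho_2^{-1/2},\qquad A:=\varrho_2^{1/2}\min\{T,I\}\,\varrho_2^{1/2},$$
where the minimum is defined by functional calculus. Then $A>0$, $A\le\lambda\varrho_1$ and $A\le\varrho_2$.

By (9), $T\varrho_2^{1/2}N=\varrho_2^{1/2}N$, and hence $AN=\varrho_2N=\lambda\varrho_1N$. Thus the PSD operators $\varrho_1-A/\lambda$ and $\varrho_2-A$ vanish on $\operatorname{ran}N$, and so they commute with $N$. For small $\gamma>0$, the pairs
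$$(A_1,A_2):=(A/\lambda-\gamma I,\ A),\qquad(A_1',A_2'):=(A/\lambda,\ A-\gamma I)$$
satisfy the assumptions of Lemma IV.4. Therefore $\operatorname{ran}N$ is invariant under $\varrho_1,\varrho_2,\varrho_3$. By (9), their restrictions to it are proportional, so they have a common eigenvector. $\square$

**Proof of Theorem IV.2.** Only the necessity of commutation needs proof. The bound on the condition numbers passes to subtuples and to invariant subspaces. As above, it is therefore enough to find a common eigenvector when $k=3$.

Let $m_i$ be the smallest eigenvalue of $\varrho_i$, and choose $t\in(0,1)$ such that $\varrho_i<(1+t)m_iI$ for $i=1,2$. With $\lambda:=m_2/m_1$,
$$\lambda(\varrho_1-tm_1I)<m_2I\le\varrho_2,\qquad\varrho_2-tm_2I<m_2I\le\lambda\varrho_1 .$$
Hence the pairs $(\varrho_1-tm_1I,\varrho_2)$ and $(\varrho_1,\varrho_2-tm_2I)$ satisfy the assumptions of Lemma IV.4 at every point of $\Gamma$.

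It follows that every $N_{a,b}$ lies in the center of the algebra generated by $I,\varrho_1,\varrho_2,\varrho_3$. This center contains only finitely many projections, so $N_{a,b}=N_{a',b'}$ for two distinct points of $\Gamma$. On the range of this projection, the three operators satisfy two independent linear relations. They are therefore proportional there, and have a common eigenvector. $\square$

Theorem IV.1 has the following consequence, which does not refer to divergences.

**Corollary IV.6.** *Let $k\ge3$, and let $\vec\varrho$ be a non-commuting $k$-tuple of positive definite matrices. There are finitely many reverse tests and finitely many measurements of $\vec\varrho$ such that no classical $k$-tuple can be obtained by stochastic maps from each of the reverse test inputs and also be mapped stochastically to each of the measured tuples.*

**Proof.** The positive measures on $\Delta_k$ with total mass $\sum_i\operatorname{Tr}\varrho_i$ form a weak\* compact set. For each measurement or reverse test, the corresponding inequalities for all $f\in\mathcal F_k$ define a closed subset. By Theorem IV.1, these subsets have empty intersection, and hence so do finitely many of them. The assertion follows from the classical data processing inequality. $\square$

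**Remark IV.7.** The proofs use only maxima of at most three linear forms, and maxima of two would not be enough. Indeed, let $\varrho,\sigma>0$ be non-commuting. By (2), the classical triple $(dF,dG,dG)$ gives the measured value of $(\varrho,\sigma,\sigma)$ for every maximum of two linear forms. By Theorem IV.1, it does not represent $(\varrho,\sigma,\sigma)$.

## V. APPROXIMATE REPRESENTATIONS

For most triples, a representation fails to exist even up to constant factors. The failure is already visible on the hockey stick divergences between mixtures of two of the states and the third one.

**Corollary V.1.** *Let $\vec\varrho$ be a triple of positive definite matrices such that $\varrho_1^{-1}\varrho_2$ and $\varrho_1^{-1}\varrho_3$ have no common eigenvector. Then there are no finite signed measure $\mu$ and constants $c,C\in(0,+\infty)$ such that*
$$c\,D_f^{\rm meas}(\vec\varrho)\le\int f\,d\mu\le C\,D_f^{\max}(\vec\varrho)$$
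*for all $f=(ax_1+bx_2-x_3)_+$ with $a,b>0$.*

**Proof.** By (4) and (7), such a measure would satisfy the assumptions of Lemma IV.5, and (9) would give a common eigenvector. $\square$

The assumption says that $\varrho_1^{-1/2}\varrho_2\varrho_1^{-1/2}$ and $\varrho_1^{-1/2}\varrho_3\varrho_1^{-1/2}$ have no common eigenvector. It holds for almost every triple in each dimension at least two.

Corollary V.1 relies on extreme likelihood ratios. One might hope to avoid it by asking the classical triple to dominate only the measurements of states that have been moved closer to each other. The next result shows that no fixed amount of mixing with one of the states suffices for all qubit triples, even together with constant factors.

**Proposition V.2.** *Let $1/2<p<1$, $q:=1-p$, $\tau:=\operatorname{diag}(p,q)$ and $\nu:=1+(p-q)/2$. Consider the states*
$$\varrho_1:=\tau^{1/2}\big(I+\tfrac12S_x\big)\tau^{1/2},\qquad\varrho_2:=\nu^{-1}\tau^{1/2}\big(I+\tfrac12S_z\big)\tau^{1/2},\qquad\varrho_3:=\tau,$$
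*and for $\theta\in(0,1]$ let $\varrho_i^\theta:=\theta\varrho_i+(1-\theta)\varrho_3$. Assume that a triple $\vec P$ of probability measures and constants $c,C\in(0,+\infty)$ satisfy*
$$c\,D_f^{\rm meas}(\vec\varrho^{\,\theta})\le D_f(\vec P)\le C\,D_f^{\max}(\vec\varrho)$$
*for all non-negative $f\in\mathcal F_3$. Then*
$$c\,\theta^2\le\frac{2(p-q)}{\log(p/q)} .$$

**Proof.** The linear forms $\xi:=2(x_1-x_3)$ and $\zeta:=2(\nu x_2-x_3)$ satisfy $\xi(\vec\varrho)=\tau^{1/2}S_x\tau^{1/2}$ and $\zeta(\vec\varrho)=\tau^{1/2}S_z\tau^{1/2}$.

Let $n_1,n_2,n_3$ be any unit vectors in $\mathbb R^2$ with sum zero, and let $S:=(S_x,S_z)$. Put $\omega_j:=\frac13\tau^{1/2}(I-n_j\cdot S)\tau^{1/2}$, and let $y^{(j)}$ be the point with $x_3=1$ and $(\xi,\zeta)=-2n_j$. These points lie in $\mathbb R_+^3$. Since $\sum_jn_jn_j^{\mathsf T}=\frac32I$, we obtain a reverse test for $\vec\varrho$. The function $(n_1\cdot(\xi,\zeta)-x_3)_+$ vanishes at its points, so its divergence on $\vec P$ is zero.

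Let $n_1$ range over a countable dense subset of the circle. We find that $\xi^2+\zeta^2\le x_3^2$ almost everywhere with respect to the standard measure $\mu$ of $\vec P$. In particular, $x_3>0$ almost everywhere. As $\int x_3\,d\mu=1$ and $\int\zeta\,d\mu=p-q$, the Cauchy–Schwarz inequality gives
$$\int\frac{(x_1-x_3)^2}{x_3}\,d\mu\le\frac14\int\Big(x_3-\frac{\zeta^2}{x_3}\Big)d\mu\le\frac{1-(p-q)^2}4=pq.\tag{10}$$

On the other hand,
$$\frac{(x_1-x_3)^2}{x_3}=2\int_0^1(tx_3-x_1)_+\,dt+2\int_1^\infty(x_1-tx_3)_+\,dt .$$
By [1, Eqs. (2.1) and (2.10)], faithful states $\varrho,\sigma$ satisfy
$$2\int_0^1\operatorname{Tr}(t\sigma-\varrho)_+\,dt+2\int_1^\infty\operatorname{Tr}(\varrho-t\sigma)_+\,dt=\int_0^\infty\operatorname{Tr}\big[\big((\varrho-\sigma)(\sigma+sI)^{-1}\big)^2\big]\,ds .$$
We apply this to $\varrho=\varrho_1^\theta$ and $\sigma=\tau$, whose difference is $\frac\theta2\sqrt{pq}\,S_x$. By (4), the left-hand side of (10) is at least
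$$c\,\frac{\theta^2pq}{2}\int_0^\infty\frac{ds}{(p+s)(q+s)}=c\,\theta^2pq\,\frac{\log(p/q)}{2(p-q)} .$$
Comparing with (10) proves the assertion. $\square$

## VI. NON-COMMUTING TUPLES WITH A CLASSICAL REPRESENTATION

### A. Singular states

**Example VI.1.** Let $\varrho_1,\dots,\varrho_k$ be distinct pure states. No non-zero PSD operator is dominated by multiples of two of them. Hence every non-zero term of a reverse test has its point on a coordinate axis, and $D_f^{\max}(\vec\varrho)=\sum_if(e_i)$. Thus $k$ perfectly distinguishable distributions represent $\vec\varrho$, although the states need not commute. Positive definiteness therefore cannot be dropped from Theorem IV.1.

### B. Infinite dimension

The definitions of Section III apply to trace-class operators as well. The proof of Theorem IV.1 starts from a kernel vector at an extreme likelihood ratio, and in infinite dimension such a vector need not exist. The theorem then fails, even for states that dominate each other with a constant close to one.

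**Theorem VI.2.** *For every $\delta>0$ there are non-commuting faithful density operators $\varrho_1,\varrho_2,\varrho_3$ on $\ell^2$, with $\varrho_i\le(1+\delta)\varrho_j$ for all $i,j$, that are represented by a classical triple.*

**Proof.** Multiplying $\varrho_i$ and $P_i$ by the same positive constant preserves representability, so we may ignore normalization. We take a direct sum of qubit triples, chosen so that what measurements gain in one block is covered by what reverse tests must spend in finitely many blocks.

*Construction.* Let $\Omega$ be a small open disc in the plane of $\Delta_3$, centered at the barycenter, and let $h_1,h_2$ be orthonormal vectors parallel to this plane. For $c\in\Omega$, put $\eta(c):=\operatorname{dist}(c,\partial\Omega)/3$ and $r(c):=\eta(c)^2/8$. Choose points $c_n\in\Omega$, $n\ge1$, such that the open discs $U_n$ with center $c_n$ and radius $r_n:=r(c_n)$ cover $\Omega$. Let $T_n\subset\Omega$ be a closed equilateral triangle with center $c_n$ and inradius $\eta_n:=\eta(c_n)$.

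For numbers $\varepsilon_n\in(0,1/6]$ to be fixed below, put $\tau_n:=\operatorname{diag}(1-\varepsilon_n^2,\varepsilon_n^2)$ and
$$\vec\varrho^{\,(n)}:=c_n\otimes\tau_n+\eta_n\big(h_1\otimes\tau_n^{1/2}S_x\tau_n^{1/2}+h_2\otimes\tau_n^{1/2}S_y\tau_n^{1/2}\big),\qquad\vec\varrho:=\bigoplus_{n\ge1}2^{-n}\vec\varrho^{\,(n)} .$$
For a non-zero $2\times2$ matrix $M\ge0$ we can write $(\operatorname{Tr}M\varrho_i^{(n)})_i=(\operatorname{Tr}M\tau_n)\,y$, where
$$|y-c_n|\le\eta_n,\qquad(\operatorname{Tr}M\tau_n)\,|y-c_n|\le\eta_n\varepsilon_n\operatorname{Tr}M.\tag{11}$$
These bounds hold because the normalizations of $\tau_n^{1/2}M\tau_n^{1/2}$ and of $M$, respectively, have Bloch vectors of length at most one. In particular, $y\in\Omega$. Hence the $\varrho_i$ are faithful, and after normalization they satisfy the required domination if $\Omega$ is small enough. They do not commute, since the three operators in each block span a space containing $S_x$ and $S_y$.

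Fix $f\in\mathcal F_3$. Let $f_n$ be $f$ minus a supporting linear form at $c_n$, so that $f_n\ge0$ and $f_n(c_n)=0$. Summing over the vertices $v$ of $T_n$, put
$$J_n(f):=\frac13\sum_vf(v)-f(c_n)=\frac13\sum_vf_n(v).$$
For $U\subset\Delta_3$, let $d(f,U)$ be the distance of $f$ from the affine functions in the supremum norm on $U$.

*Measurements.* By convexity, $f_n(y)\le3J_n(f)\,|y-c_n|/\eta_n$ whenever $|y-c_n|\le\eta_n$. Summing (11) over the elements of a POVM gives $D_f^{\rm meas}(\vec\varrho^{\,(n)})\le f(c_n)+6\varepsilon_nJ_n(f)$. Recording the block index can only increase the value of a measurement, and therefore
$$D_f^{\rm meas}(\vec\varrho)\le\sum_n2^{-n}\big(f(c_n)+6\varepsilon_nJ_n(f)\big)=\int f\,d\mu.\tag{12}$$
Here $\mu$ is the positive measure that, for each $n$, puts mass $2^{-n}(1-6\varepsilon_n)$ at $c_n$ and mass $2^{1-n}\varepsilon_n$ at each vertex of $T_n$.

*Reverse tests.* Consider a reverse test of $\vec\varrho^{\,(n)}$, with its points rescaled to lie in $\Delta_3$. Then $\sum_j\omega_j=\tau_n$, and the weights $\pi_j:=\operatorname{Tr}\omega_j$ give a probability distribution on the points with mean $c_n$.

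Let $h$ be a unit vector parallel to $\Delta_3$, and put $t_j:=\langle h,y^{(j)}-c_n\rangle$. The operators $\Pi_j:=\tau_n^{-1/2}\omega_j\tau_n^{-1/2}$ form a POVM, and $H:=\sum_jt_j\Pi_j$ satisfies $H^2=\eta_n^2I$. Expanding $\sum_j(t_jI-H)\Pi_j(t_jI-H)\ge0$ gives $\sum_jt_j^2\Pi_j\ge\eta_n^2I$, so $\sum_j\pi_jt_j^2\ge\eta_n^2$. Since $|t_j|\le2$ and $\sum_j\pi_jt_j=0$, we get
$$\sum_j\pi_j(t_j)_+\ge\eta_n^2/4=2r_n .\tag{13}$$

Let $y\in U_n$, and write a supporting affine function of $f_n$ at $y$ as $x\mapsto f_n(y)+s\langle h,x-y\rangle$, with $s\ge0$ and $h$ as above. Evaluating it at $c_n$ gives $f_n(y)\le sr_n$. Evaluating it at $y^{(j)}$ and using $f_n\ge0$ gives $f_n(y^{(j)})\ge s\big((t_j)_+-r_n\big)$. By (13),
$$\sum_j\pi_jf_n(y^{(j)})\ge sr_n\ge f_n(y).$$
Taking the supremum over $y\in U_n$ shows that the value of the reverse test for $f$ is at least $f(c_n)+d(f,U_n)$. A reverse test of $\vec\varrho$ compresses to a reverse test of each block, and hence
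$$D_f^{\max}(\vec\varrho)\ge\sum_n2^{-n}\big(f(c_n)+d(f,U_n)\big).\tag{14}$$

*Choice of the $\varepsilon_n$.* The triangle $T_n$ is compact and connected, so it is covered by finitely many of the $U_m$ whose intersection graph is connected. On the three-dimensional space of affine functions, the supremum norms over any two non-empty bounded open sets are equivalent. Comparing the best affine approximations of $f$ along chains of overlapping discs, we obtain a constant $C_n\ge1$ such that
$$J_n(f)\le2\,d(f,T_n)\le C_n\sum_m2^{-m}d(f,U_m).$$
This constant depends neither on $f$ nor on the $\varepsilon_m$. With $\varepsilon_n:=1/(6C_n)$, the right-hand side of (12) is at most the right-hand side of (14) for every $f\in\mathcal F_3$. Thus $\mu$ represents $\vec\varrho$. $\square$

**Remark VI.3.** The estimates (12) and (14) hold, with the same proofs, for measurements and reverse tests with infinitely many outcomes.

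We leave open whether the bound on the condition numbers in Theorem IV.2 can be removed, that is, whether a non-commuting triple of positive definite matrices can have an admissible functional. By Theorem IV.1, such a functional could not be given by a finite signed measure.
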